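# Covariate Importance Testing under Arbitrarily Many Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates obey deterministic constraints, conditioning on all but one of them removes the information needed to test that one. Bhaduri, Ma and Janson (2025) overcame this for a single constraint and asked for a tractable method when there are many. We give one for any number of smooth constraints, linear or not. We assume that the covariate distribution is known and satisfies an incoherence condition, and that the response depends, in an arbitrary way, on a bounded number of covariates. We construct finite-sample simultaneous confidence intervals for weighted average partial effects, and hence select members of the Markov boundary with familywise error control. With $n$ observations and $p$ covariates, the intervals have length of order $\sqrt{(\log p)/n}$, as in the unconstrained problem. For effect size $\theta$ and coherence $\rho$, the exponent of $p$ in the running time is about $\log(1/\theta)/\log(1/\rho)$. It does not depend on the number of constraints, and the method runs in polynomial time when $\rho$ is polynomially small. We prove that this exponent, including its leading constant, is optimal among statistical query algorithms in a regime where it diverges. A reduction from noisy sparse parity extends the hardness to all algorithms.

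## 1 Introduction

### 1.1 Background and Motivation

Covariates often satisfy exact constraints. Proportions sum to one, chemical concentrations obey conservation laws, and engineered features are functions of a shorter raw input. Each covariate is then determined, at least locally, by the others. The usual null hypothesis, that the response $Y$ is independent of $X_j$ given the remaining covariates, no longer says whether $X_j$ matters.

Bhaduri, Ma and Janson (2025) resolved this for one constraint. They take the parsimonious Markov boundary as the target and test membership in it by a partial conjunction of bivariate conditional independence hypotheses. With $k$ constraints, their approach calls for $O(p^{k+1})$ hypotheses, and they leave a tractable treatment as an open problem. The following example shows that choosing the hypotheses more economically is not enough.

**Example 1.** Let $U\sim\mathcal N(0,\mathrm{Id}_d)$. The first $d$ covariates are the coordinates of $U$, and the others are features
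$$X_i=\langle a_i,U\rangle+\sin\langle\tilde a_i,U\rangle,\qquad d<i\le p,$$
where the orthonormal pairs $(a_i,\tilde a_i)$ are drawn once at random and are known. There are $k=p-d$ nonlinear constraints. Let $d\approx p^{1/2}$, and let $Y\in\{\pm1\}$ depend on $s\approx p^{1/5}$ unknown covariates.

A $(k+1)$-variate hypothesis conditions on $d-1$ covariates. To ensure that some tested hypothesis is true when $X_j$ is unimportant, the conditioning sets must cover every $s$-subset of the other covariates. This takes at least $\binom{p-1}{s}/\binom{d-1}{s}\ge(p/d)^s$ hypotheses.

Our method handles Example 1 in polynomial time, without conditional independence tests. We move $X_j$ infinitesimally along the constraint set and let the other covariates compensate. Integration by parts gives an unbiased estimate of the resulting change in the response. That change is the effect of $X_j$ plus leakage through the important covariates that had to move with it.

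Each leakage term is another effect, with a new weight, and its estimate has leakage of its own. For nonlinear constraints this hierarchy need not close. However, every level is sparse and the levels shrink geometrically, so we can truncate the hierarchy and solve it from the bottom up.

### 1.2 Contributions

1. **Inference under any number of constraints:** We show that sparsity identifies weighted average partial effects on a manifold (Theorem 2.1). Our main result, Theorem 3.1, gives finite-sample simultaneous intervals for them, of length of order
$$\sqrt{(\log p)/n}+(L+2)\rho^{L+1},$$
from $p^{L+1}$ sample averages. The analyst chooses the depth $L$. The theorem holds for every coherence $\rho<1$, and identification can fail at $\rho=1$. The response needs no model or smoothness. Theorem 3.2 allows sparsity nearly proportional to the dimension of the manifold, at the price of a slower rate.

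2. **A matching computational lower bound:** For linear constraints, depth costs almost nothing. For nonlinear constraints its cost is unavoidable. In a regime where $\kappa=\log(1/\theta)/\log(1/\rho)$ diverges, valid testing takes $p^{(1+o(1))\kappa}$ statistical queries in the worst case (Corollary 4.1). It is also as hard as noisy sparse parity (Theorem 4.1). Both statements hold for the known alternative $\mathbb E[Y\mid X]=\theta X_1$, so the cost comes entirely from type I error control.

### 1.3 Related work

The closest work is Bhaduri, Ma and Janson (2025). From it we take the problem, the target, and the use of a sparsity bound for validity. We work in the model-X framework of Candès et al. (2018), whose tests need each covariate to vary given the others. Statnikov et al. (2013) and Wang and Wang (2020) study multiple Markov boundaries. Our target is a size-restricted version of the latter's set of essential variables.

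Another line of work studies derivatives along the support. Estimating average derivatives by integration by parts goes back to Stoker (1986). Lundborg and Pfister (2023) estimate average derivatives along perturbations of the simplex. Aswani, Bickel and Tomlin (2011) estimate the exterior derivative on a manifold by local regression, at rates that deteriorate with its dimension. These targets include the leakage that we remove, and can be nonzero for covariates outside the Markov boundary. Koelle et al. (2022) use the chain rule to turn sparse nonlinear dependence on a manifold into sparse linear dependence among gradients, which they recover by the group lasso. We rely on the same observation, but we do not estimate gradients pointwise, and they need not exist.

Our remaining tools are also established: coherence conditions (Donoho and Elad, 2003; Tropp, 2004), the mean estimator of Catoni (2012), iterative hard thresholding (Blumensath and Davies, 2009), and the orthogonality method for statistical queries (Blum et al., 1994; Szörényi, 2009). Truncating a recursion on a tree of paths is analogous to the correlation decay method of Weitz (2006). To our knowledge, the hierarchy of moment identities, the resulting inference, and the hard instance are new.

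### 1.4 Notation

We write $[p]=\{1,\dots,p\}$, $X_M$ for a subvector, and $N_{TT}$ for a principal submatrix. For a vector field $V$ and a function $g$, $Vg$ is the derivative of $g$ along $V$. Thus $Vx_l$ is the $l$th component of $V$. For a function of $(x,y)$, $\mathbb E$ and $\|\cdot\|_2$ refer to the law of $(X,Y)$. The data are $n\ge2$ independent copies of $(X,Y)$, and $Y$ takes values in a standard Borel space. The length of an interval $J$ is $|J|$, with $|\emptyset|=0$.

### 1.5 Outline

Section 2 defines and identifies the target. Section 3 gives the procedures, Section 4 gives the lower bounds, and Section 5 discusses limitations. Longer proofs are in Appendix A.

## 2 Defining important constrained covariates

### 2.1 The Markov boundary

Call $M\subseteq[p]$ a *blanket* if $Y\perp\!\!\!\perp X\mid X_M$. A *Markov boundary* is a blanket with no smaller blanket inside it. Constraints create large Markov boundaries that merely reconstruct the relevant covariates from irrelevant ones. We exclude these by parsimony.

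**Assumption 1.** For a known integer $s\ge1$, some blanket has size at most $s$.

Let $\mathcal S$ be the intersection of all blankets of size at most $s$. We test
$$\mathcal H_{0j}:\ j\notin\mathcal S.$$
A rejection asserts that every sparse explanation of $Y$ uses $X_j$.

### 2.2 Conditions for identifying the Markov boundary

We need a way to move each covariate while respecting the constraints.

**Assumption 2.** A known set $\Omega\subseteq\mathbb R^p$ is a finite disjoint union of smooth submanifolds without boundary, called pieces.

(i) On each piece, the law of $X$ has a known positive $C^1$ density $q$ with respect to surface measure.

(ii) There are known $C^1$ tangent fields $V_1,\dots,V_p$. On each piece, either $V_ix_i\equiv1$, or $x_i$ is constant and $V_i\equiv0$.

(iii) Define the *leakage matrix* by $N_{il}=V_ix_l$ for $i\ne l$ and $N_{ii}=0$. Then $\mathrm{Id}+N_{TT}(x)$ is invertible for all $x\in\Omega$ and $|T|\le2s$.

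We give $\Omega$ the disjoint-union topology and extend functions on it by zero. It need not have probability one, so regions where the conditions fail can be left out.

The Stein operator $\mathcal DV=-\operatorname{div}(qV)/q$ satisfies
$$\mathcal D(gV)=g\,\mathcal DV-Vg,\tag{1}$$
and $\mathbb E\,\mathcal DV=0$ for compactly supported $C^1$ fields. Fix compactly supported $C^1$ functions $\chi_r:\Omega\to[0,1]$ such that, on each compact set, $\chi_r=1$ for all large $r$. A tangent field $V(x,y)$, measurable and $C^1$ in $x$, is *admissible* if
$$\mathbb E|\mathcal DV|<\infty\quad\text{and}\quad\mathbb E|V\chi_r|\to0.$$
The second condition excludes boundary terms. Derivatives act only on $x$.

**Lemma 2.1.** *If $M$ is a blanket, $V$ is admissible, and $Vx_l\equiv0$ for all $l\in M$, then $\mathbb E\,\mathcal DV=0$.*

An oracle who knew $M$ would correct $V_j$ so that it moves no other member of $M$. For $|T|\le2s$, define the corrected fields as the unique solution of
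$$V_i^T+\sum_{l\in T}N_{il}V_l^T=V_i,\qquad i\in[p].\tag{2}$$
They satisfy
$$V_i^Tx_l=\mathbf 1\{i=l\}\,V_lx_l,\qquad l\in T.\tag{3}$$
Indeed, the right side of (3) solves the linear system obtained by applying (2) to $x_l$.

Call $h(x,y)$ a *test function* if $hV_i^T$ is admissible for all $i$ and all $|T|\le2s$. For a blanket $M$ of size at most $s$, set
$$\beta_j(h)=\mathbb E\,\mathcal D(hV_j^M).$$
Suppose, for instance, that $\mathbb E[Y\mid X]=F(X_M)$ with $F$ smooth, and that $h=a(x)y$ with $a$ compactly supported where $x_j$ varies. Then $\beta_j(h)=\mathbb E[a(X)\partial_jF(X_M)]$, a weighted average partial effect.

**Theorem 2.1 (Identification).** *Suppose Assumptions 1 and 2 hold.*

*(a) The value $\beta_j(h)$ does not depend on $M$, and it is zero for $j\notin\mathcal S$.*

*(b) Suppose also that $\mathbb P(X\in\Omega)=1$, that no covariate is constant on a piece, and that every projection of $\Omega$ onto at most $s$ coordinates is convex. Then $\mathcal S$ is the unique Markov boundary of size at most $s$, and $j\in\mathcal S$ if and only if $\beta_j(h)\ne0$ for some test function $h$.*

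Error control uses only part (a). Part (b) shows that these effects can detect every form of dependence.

### 2.3 Coherence and examples

Let $\mu_{il}\ge\sup_\Omega|N_{il}|$ be known, with $\mu_{ii}=0$. Define the *coherence*
$$\rho=\max_i\ \max_{|T|\le2s-1}\ \sum_{l\in T}\mu_{il}.$$
If $\rho<1$, then Assumption 2(iii) holds by diagonal dominance.

**General constraints.** Let $H(x)$ be the orthogonal projection onto the normal space at $x$. Where $H_{ii}<1$, one can take $V_i=(\mathrm{Id}-H)e_i/(1-H_{ii})$. Then $N_{il}=-H_{il}/(1-H_{ii})$.

**Compositions.** On the open simplex, $V_i=e_i-\sum_{l\ne i}e_l/(p-1)$ gives $\rho<1$ exactly when $s<p/2$. If $p=2s$, then $\rho=1$, and $Y=X_1+\dots+X_s$ has two disjoint blankets of size $s$. The threshold $1$ therefore cannot be raised.

**Compositions with zeros.** Choose a smooth $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. Take as pieces the parts of the open faces where $\sum_l\phi(x_l)>R+1$. Where $x_i>0$, put
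$$V_i=e_i-\frac{\sum_{l\ne i}\phi(x_l)e_l}{\sum_{l\ne i}\phi(x_l)}.$$
Then $\rho\le(2s-1)/R$, even if every covariate is zero in most observations.

**Example 1, continued.** Let $V_i$ differentiate in $u$ along $a_i$, with $a_i=e_i$ for $i\le d$. Then
$$N_{il}=\langle a_i,a_l\rangle+\langle a_i,\tilde a_l\rangle\cos\langle\tilde a_l,u\rangle,$$
where the second term is absent for $l\le d$. With high probability over the design, these inner products are all $O(\sqrt{(\log p)/d})$. Hence $\rho=O(p^{-1/20}\sqrt{\log p})$.

## 3 Hypothesis testing and variable selection

### 3.1 Testing for the importance of a constrained covariate

Choose a function $h_j(x,y)$ for each covariate, and write $\beta_j=\beta_j(h_j)$. These functions may be learned on independent data.

**Assumption 3.** We have $\rho<1$. Each $h_j$ is $C^1$ in $x$ and each $h_jV_i$ is admissible. For a known $\sigma$ and all $i,j,l,t$,
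$$\|\mathcal D(h_jV_i)\|_2\le\sigma,\qquad\|h_j\,V_tN_{il}\|_2\le\sigma\mu_{il}.$$

Taking suprema over $y$ gives conditions that involve only the known law of $X$. In Example 1, $h_j=y$ gives $\mathcal D(h_jV_i)=y\langle a_i,u\rangle$, and $\sigma=1$ suffices.

A *path* of length $\ell\ge0$ is a sequence $\gamma=(i_0,\dots,i_\ell)$ in $[p]$ whose consecutive entries differ. Write $\gamma l$ for its extension by $l\ne i_\ell$. Define
$$N_\gamma=\prod_{t=1}^{\ell}N_{i_{t-1}i_t},\qquad\mu_\gamma=\prod_{t=1}^{\ell}\mu_{i_{t-1}i_t},\qquad\xi_\gamma=\mathcal D(h_{i_0}N_\gamma V_{i_\ell}).$$
The statistic $\xi_\gamma$ is computable from one observation. By (1) and the product rule,
$$\|\xi_\gamma\|_2\le(\ell+1)\sigma\mu_\gamma.\tag{4}$$

Fix a blanket $M$ of size at most $s$, and let
$$m_\gamma=\mathbb E\,\xi_\gamma,\qquad b_\gamma=\mathbb E\,\mathcal D(h_{i_0}N_\gamma V_{i_\ell}^M).$$
We can estimate $m_\gamma$, and we want $b_{(j)}=\beta_j$. The next lemma links the two.

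**Lemma 3.1 (Sparse hierarchy).** *Under Assumptions 1–3, each $h_j$ is a test function. For every path $\gamma=(i_0,\dots,i_\ell)$,*
$$m_\gamma=b_\gamma+\sum_{l\ne i_\ell}b_{\gamma l},\qquad b_\gamma=0\ \text{ if }i_\ell\notin M,\qquad|b_\gamma|\le\frac{(\ell+1)\sigma\mu_\gamma}{(1-\rho)^2}.$$

We estimate the means by a version of the estimator of Catoni (2012). Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$.

**Lemma 3.2.** *Suppose $\|\xi\|_2\le v$, and let $\xi^{(1)},\dots,\xi^{(n)}$ be independent copies of $\xi$. For $\eta\in(0,1)$, put $e=\sqrt{2\log(2/\eta)/n}$. With probability at least $1-\eta$, the mean $\mathbb E\xi$ lies in*
$$\frac{v}{ne}\sum_{t=1}^n\psi(e\xi^{(t)}/v)+[-ve,ve].$$
*For $v=0$, the interval is $\{0\}$.*

*Proof.* The function $\psi$ is odd and $\exp\psi(u)\le1+u+u^2/2$ for all real $u$. Hence $\mathbb E\exp\{\pm\psi(e\xi/v)\}\le\exp\{\pm e\,\mathbb E\xi/v+e^2/2\}$. By Markov's inequality, each tail has probability at most $\exp(-ne^2/2)=\eta/2$. ∎

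Adding the errors over all $p-1$ extensions of a path would destroy the geometric decay. The algorithm instead keeps only values consistent with sparsity. Moreover, if $b_\gamma\ne0$, then the last index of $\gamma$ already occupies one of the $s$ places in $M$.

**Algorithm 1** (depth $L\ge0$, level $\alpha\in(0,1)$).

1. For each path $\gamma$ of length $\ell\le L$, let $I_\gamma$ be the interval of Lemma 3.2 for $\xi_\gamma$, with $v=(\ell+1)\sigma\mu_\gamma$ and $\eta=2\{\alpha/(3p)\}^{\ell+1}$.
2. For each path of length $L+1$, let $J_\gamma$ be the interval centered at zero with radius $(L+2)\sigma\mu_\gamma/(1-\rho)^2$.
3. For paths of length $L,L-1,\dots,0$ in turn, and for $r\in\{s-1,s\}$, put
$$C_\gamma^r=\Big\{u-\sum_lu_l:\ u\in I_\gamma,\ u_l\in J_{\gamma l},\ \text{at most }r\text{ of the }u_l\text{ are nonzero}\Big\}.$$
Let $J_\gamma$ be the convex hull of $C_\gamma^{s-1}\cup(C_\gamma^s\cap\{0\})$.
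4. Return $J_j=J_{(j)}$ for $j\in[p]$, and reject $\mathcal H_{0j}$ if $0\notin J_j$.

In operation counts, evaluating $\psi$, $h_j$, $\mathcal D(h_jV_i)$, $N_{il}$ or $V_tN_{il}$ costs one unit.

**Theorem 3.1 (Inference under any number of constraints).** *Under Assumptions 1–3,*
$$\mathbb P(\beta_j\in J_j\text{ for all }j\in[p])\ge1-\alpha.$$
*For every data set and every $j$,*
$$|J_j|\le\frac{2\sigma}{(1-\rho)^3}\left\{\sqrt{\frac{2\log(3p/\alpha)}{n}}+(L+2)\rho^{L+1}\right\}.\tag{5}$$
*Algorithm 1 uses at most $p^L$ sample averages per covariate and $O((L+1)np^{L+1}+p^2)$ operations in total.*

The number of constraints and the dimension of $\Omega$ do not appear. The sparsity enters only through $\rho$.

### 3.2 Controlled variable selection

Let $\hat{\mathcal S}=\{j:0\notin J_j\}$. Simultaneous coverage controls the familywise error rate under any dependence among the statistics.

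**Corollary 3.1.** *Under Assumptions 1–3, with probability at least $1-\alpha$, the set $\hat{\mathcal S}$ is contained in $\mathcal S$ and contains every $j$ for which $|\beta_j|$ exceeds the right side of (5).*

*If $0<\rho\le\min(1/4,p^{-c})$ for some $c>0$ and $L=\lfloor\log n/\log(1/\rho)\rfloor$, this threshold is at most*
$$\frac{2\sigma}{(1-\rho)^3}\cdot\frac{\sqrt{2\log(3p/\alpha)}+1}{\sqrt n},$$
*and the running time is $O(pn^{1+1/c}\log n+p^2)$.*

*Proof.* The first claim follows from Theorems 2.1(a) and 3.1. For the second, $(L+2)\rho^{L+1}\le(2\rho)^{L+1}\le\rho^{(L+1)/2}\le n^{-1/2}$ and $p^L\le n^{1/c}$. ∎

This covers Example 1. In Gaussian problems with $\rho\to0$, the threshold is within a factor of two of what any method achieves with independent covariates.

**Proposition 3.1.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and any rank. Under $P_j$, let $Y=\theta X_j+\sqrt{1-\theta^2}\,\varepsilon$ with independent standard normal noise. Let $p\to\infty$, $\log p=o(n)$, and $\theta=c\sqrt{2(\log p)/n}$, with $c>0$ and $\alpha$ fixed.*

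*(a) If $c>2$ and $s\max_{i\ne l}|\Sigma_{il}|\to0$, then Algorithm 1 can be run so that $\min_jP_j(\hat{\mathcal S}=\{j\})\ge1-\alpha$ for large $p$.*

*(b) If $c<1$, every procedure has $\min_jP_j(\hat{\mathcal S}=\{j\})\to0$, even when $\Sigma=\mathrm{Id}$.*

**Remark 1 (Estimated densities).** Suppose a fixed working density $\tilde q$ replaces $q$, and the moment bounds in Assumption 3 hold for both operators. The operators differ by $-V\log(\tilde q/q)$. By Cauchy–Schwarz, $m_\gamma$ changes by at most $\mu_\gamma\Delta$, where
$$\Delta=\max_{i,j}\ \|\mathbb E[h_j\mid X]\|_2\,\|V_i\log(\tilde q/q)\|_2.$$
Increasing the radius of $I_\gamma$ by $\mu_\gamma\Delta$ restores coverage and adds $2\Delta/(1-\rho)$ to (5). For $h_j=y-\hat f(x)$, the quantity $\Delta$ is the product of a regression error and a score error, so the method is doubly robust.

### 3.3 Addressing larger Markov boundaries

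In Example 1, the coherence bound requires $s\lesssim\sqrt{d/\log p}$. A restricted isometry condition permits much larger $s$. Suppose that
$$\|N_{TT}(x)\|_{\mathrm{op}}\le\delta\le1/8\qquad\text{for all }x\in\Omega,\ |T|\le3s.\tag{6}$$
Fix one function $h$, with $|h|\le1$, that is $C^1$ in $x$ and makes each $hV_i$ admissible. Let $\Lambda(x)>0$ be a known function on $\Omega$ with
$$|\mathcal D(hV_i)|\le\Lambda,\qquad\sum_{i,l,t}(V_tN_{il})^2\le\delta^2\Lambda^2,\qquad\|\Lambda\|_2<\infty.\tag{7}$$
Let $\mathcal G_\ell$ be the space of polynomials of degree at most $\ell$ in the entries of $N$, viewed as functions on $\Omega$. Give it the Hilbert norm
$$\|w\|^2=\mathbb E\Big[\Lambda^2w^2+\sum_t(V_tw)^2\Big].$$
We take orthonormal bases of these spaces, and the matrices of multiplication by $N_{il}$ between them, as given. They do not depend on the data.

**Theorem 3.2.** *Suppose Assumptions 1 and 2, (6) and (7) hold. Let $D=\dim\mathcal G_L\le p^{2L}$. There is an estimator, computable in time polynomial in $n,p,D,L$, such that with probability at least $1-\alpha$,*
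$$\Big(\sum_j\{\hat\beta_j-\beta_j(h)\}^2\Big)^{1/2}\le12\|\Lambda\|_2\sqrt s\left\{\sqrt{\frac{D\log(2pD/\alpha)}{n}}+(4\delta)^{L+1}\right\}.$$

Selecting the $j$ for which $|\hat\beta_j|$ exceeds this bound controls the familywise error rate. If $4\delta\le p^{-c}$, a small target error $\epsilon$ is attained with $D\le(24\|\Lambda\|_2\sqrt s/\epsilon)^{2/c}$. Sample size and time are then polynomial in $p$, $\|\Lambda\|_2$ and $1/\epsilon$.

For the design of Example 1, standard random matrix bounds give $\delta=O(\sqrt{s(\log p)/d})$. The theorem therefore allows $s=d^{1-c'}$ for any fixed $c'>0$.

### 3.4 Computational speedups for linear constraints

For linear constraints, the fields can be chosen constant, and then so is $N$. Take $\mu_{il}=|N_{il}|$. The intervals $I_\gamma$ and $J_\gamma$ equal $N_\gamma$ times intervals that depend only on the endpoints and length of $\gamma$. Algorithm 1 thus takes $O((L+1)(np^2+p^3))$ operations.

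Likewise $D=1$ in Theorem 3.2. For random linear constraints, this gives polynomial-time inference even when $k$ and $s$ are both proportional to $p$, with $s/p$ small enough.

## 4 Computational lower bounds

We now show that no comparable speedup exists for general nonlinear constraints.

A *statistical query* algorithm with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E\phi$. It solves a testing problem if its error probability is at most $1/3$ however these numbers are chosen.

In the *noisy $L$-sparse parity* problem on $k$ bits, the set $[k]$ is divided into $L$ consecutive blocks of nearly equal size. An observation consists of independent uniform signs $\zeta_1,\dots,\zeta_k$ and a sign $\zeta_0$. Either $\zeta_0$ is uniform and independent of the rest, or
$$\mathbb E[\zeta_0\mid\zeta_1,\dots,\zeta_k]=\tfrac12\prod_{i\in A}\zeta_i$$
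for an unknown set $A$ with one index in each block. For slowly growing $L$, distinguishing the two cases is conjectured to take time $k^{\Omega(L)}$. See Valiant (2015) for an algorithm that improves the constant in the exponent.

Let $Q_\theta$ denote the law with $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=\theta X_1$.

**Theorem 4.1 (The cost of validity).** *Let $s\ge2$ and $0<\rho<1$. Put $\mu=\rho/(2s-1)$ and $B=83(\log p)/\mu$, and let $p$ be even with $p\ge164\mu^{-2}\log p$. There is a covariate law on a connected real-analytic manifold of codimension $k\ge p/4$ with the following properties.*

*For every response $Y\in\{\pm1\}$, Assumptions 2 and 3 hold with coherence $\rho$, $h_j=y$ and $\sigma=\pi$. Under $Q_\theta$ we have $\beta_1=\theta$. Moreover, for each integer $1\le L\le s/2$:*

*(a) If $0<\theta\le B^{-(L+1)}$, testing $\mathcal H_{01}$ against $Q_\theta$ takes at least $\frac13\tau^2\{p/(4L)\}^L$ statistical queries of tolerance $\tau$.*

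*(b) If $0<\theta\le B^{-2L}$, any test of $\mathcal H_{01}$ against $Q_\theta$ solves noisy $L$-sparse parity on $k$ bits, with the same sample size and error bound and polynomial extra work per observation.*

The construction gives many sparse regression functions that omit $X_1$ and yet imitate $\theta X_1$. They differ from it by mutually orthogonal interactions of high order, and a valid test must rule out every one of them.

**Corollary 4.1 (The optimal exponent).** *Let $p\to\infty$ through even integers, and let $s,\rho,\theta$ vary so that*
$$\log(s\log p)\ll\log(1/\rho)\ll\log p,\qquad\kappa:=\frac{\log(1/\theta)}{\log(1/\rho)}\to\infty,\qquad\kappa\le s/2.$$
*Consider testing $\mathcal H_{0j}$ against $|\beta_j|\ge\theta$ under Assumptions 1–3, with coherence at most $\rho$ and $\sigma\le\pi$. In the worst case, the number of statistical queries of tolerance $\theta^3$ that is necessary and sufficient is*
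$$p^{(1+o(1))\kappa}.$$

For example, take $\theta=1/p$, $s=\lceil\log p\rceil$ and $\rho=e^{-\sqrt{\log p}}$. Then $O(p^2\log p)$ observations suffice by Theorem 3.1, while the query complexity is $p^{(1+o(1))\sqrt{\log p}}$.

## 5 Discussion

Under incoherence, the number of constraints governs neither the statistical nor the computational cost of covariate importance testing. The statistical rate is the unconstrained one. The computational cost depends on how many rounds of leakage must be removed before the remainder falls below the effect of interest.

The results have limits. The methods use derivatives, so they have no power for purely discrete covariates, or for effects that act only through a covariate's being zero. They require a correct sparsity bound and either incoherence or (6). Power depends on the chosen test functions, and finding good ones is a separate learning problem. We do not claim that the rate in Theorem 3.2 is optimal. Finally, the guarantees are theoretical, and we have not studied performance at moderate sample sizes.

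## A Proof of Theorems

### A.1 Proof of Lemma 2.1

Fix $r$. Let $\mathcal V$ be the space of $C^1$ tangent fields, not depending on $y$, that are supported in $\operatorname{supp}\chi_r$ and annihilate $x_l$ for all $l\in M$. For $V'\in\mathcal V$ and smooth $\phi$, (1) gives
$$\mathbb E[\phi(X_M)\,\mathcal DV']=\mathbb E\,\mathcal D(\phi(x_M)V')=0.$$
Hence $\mathbb E[\mathcal DV'\mid X_M]=0$.

Let $\nu_z$ be a regular conditional law of $X$ given $X_M=z$. The functions $\mathcal DV'$ are continuous and supported in a fixed compact set, so they form a separable space in the supremum norm. Using a countable dense subset, we find one null set of $z$ outside which $\int\mathcal DV'\,d\nu_z=0$ for all $V'\in\mathcal V$.

Because $M$ is a blanket, $\nu_{X_M}$ is also the conditional law of $X$ given $(X_M,Y)$. We may therefore take $V'=\chi_rV(\cdot,Y)$, which gives
$$\mathbb E[\chi_r\,\mathcal DV-V\chi_r]=0$$
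for large $r$. Let $r\to\infty$, and use admissibility and dominated convergence. ∎

### A.2 Proof of Theorem 2.1

**Part (a).** Let $M$ and $M'$ be blankets of size at most $s$, and put $T=M\cup M'$. By (3), the field $V_j^T-V_j^M$ annihilates $x_M$. Lemma 2.1 gives $\mathbb E\,\mathcal D(hV_j^M)=\mathbb E\,\mathcal D(hV_j^T)$, and the same holds for $M'$. If $j\notin\mathcal S$, choose $M$ with $j\notin M$. Then $V_j^M$ annihilates $x_M$, so $\beta_j(h)=0$.

**Part (b).** By Assumption 1, a Markov boundary of size at most $s$ exists. Let $M$ be any such boundary. By (3), the map $x_M$ is a submersion. Hence $O=x_M(\Omega)$ is open and $X_M$ has a Lebesgue density.

Suppose $j\in M$ and $\beta_j(h)=0$ for every $h$. Fix a measurable set $C$ and write $F(z)=\mathbb P(Y\in C\mid X_M=z)$. Near any point of $\Omega$, choose coordinates $(z,w)$ on a box, with $z=x_M$. In these coordinates $X$ has a positive $C^1$ density $q_0$, and $V_j^M=\partial_{z_j}+v\cdot\nabla_w$ for some $v$.

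Take smooth compactly supported functions $\phi_1(z)$ and $\phi_2(w)$ with $\int\phi_2=1$, and put $a=\phi_1\phi_2/q_0$. Then
$$q_0\,\mathcal D(aV_j^M)=-\phi_2\,\partial_j\phi_1-\operatorname{div}_w(\phi_1\phi_2v).$$
For the test function $h=a(x)\mathbf 1_C(y)$, this gives
$$0=\beta_j(h)=-\int F\,\partial_j\phi_1\,dz.$$
So $\partial_jF=0$ on $O$ in the sense of distributions. Since $O$ is convex, $F$ agrees almost everywhere with a function of $z_{M\setminus\{j\}}$. As $C$ was arbitrary, $M\setminus\{j\}$ is a blanket, which contradicts minimality.

Every $j\in M$ therefore has some $\beta_j(h)\ne0$, and lies in $\mathcal S$ by part (a). Since $\mathcal S\subseteq M$ by definition, $M=\mathcal S$. ∎

### A.3 Proof of Lemma 3.1

Let $|T|\le2s$. The absolute row sums of $N_{TT}$ are at most $\rho<1$, so (2) is solved by a Neumann series. The series converges locally in $C^1$, because the derivatives of $N_{TT}^r$ are locally $O(r\rho^{r-1})$. Applying $\mathcal D$ term by term gives
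$$\mathcal D(h_{i_0}N_\gamma V_{i_\ell}^T)=\sum_{r\ge0}(-1)^r\sum_{\gamma'\in\Gamma_r}\xi_{\gamma'},\tag{8}$$
where $\Gamma_r$ consists of the extensions of $\gamma$ by $r$ indices from $T$.

We have $\sum_{\gamma'\in\Gamma_r}\mu_{\gamma'}\le2\rho^r\mu_\gamma$. The factor $2$ allows for a first step with $2s$ choices, and can be dropped when $|T|\le s$. By (4), the series (8) converges absolutely in $L^2$. Also, $N_\gamma V_{i_\ell}^T$ is a combination of $V_1,\dots,V_p$ with bounded coefficients, so the boundary condition follows from that for the fields $h_{i_0}V_i$. Thus $h_{i_0}N_\gamma V_{i_\ell}^T$ is admissible. In particular, each $h_j$ is a test function.

Now take $T=M$. If $i_\ell\notin M$, then (3) and Lemma 2.1 give $b_\gamma=0$. Multiplying (2) by $h_{i_0}N_\gamma$ and applying $\mathbb E\mathcal D$ gives
$$m_\gamma=b_\gamma+\sum_{l\in M\setminus\{i_\ell\}}b_{\gamma l}.$$
The terms with $l\notin M$ vanish and may be included. Finally, (4) and (8) give
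$$|b_\gamma|\le\sigma\mu_\gamma\sum_{r\ge0}(\ell+r+1)\rho^r\le\frac{(\ell+1)\sigma\mu_\gamma}{(1-\rho)^2},$$
since $\ell+r+1\le(\ell+1)(r+1)$. ∎

### A.4 Proof of Theorem 3.1

**Step 1: Coverage.** There are at most $p^{\ell+1}$ paths of length $\ell$. By Lemma 3.2, the probability that some $I_\gamma$ misses $m_\gamma$ is at most $2\sum_{\ell\ge0}(\alpha/3)^{\ell+1}\le\alpha$.

Suppose none does. We show that $b_\gamma\in J_\gamma$ by downward induction on the length. For length $L+1$, this is the bound in Lemma 3.1. For a shorter path, $b_\gamma=m_\gamma-\sum_lb_{\gamma l}$, and there are two cases.

- If $i_\ell\in M$, at most $s-1$ summands are nonzero, so $b_\gamma\in C_\gamma^{s-1}$.
- If $i_\ell\notin M$, at most $s$ summands are nonzero and $b_\gamma=0$, so $b_\gamma\in C_\gamma^s\cap\{0\}$.

**Step 2: Length.** Take two distinct points of $C_\gamma^{s-1}\cup(C_\gamma^s\cap\{0\})$. At least one lies in $C_\gamma^{s-1}$, and both lie in $C_\gamma^s$. They can therefore be represented by vectors $(u_l)$ that differ in at most $2s-1$ places. Hence
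$$|J_\gamma|\le|I_\gamma|+\max_{|T|\le2s-1}\ \sum_{l\in T\setminus\{i_\ell\}}|J_{\gamma l}|.$$
Put $e=\sqrt{2\log(3p/\alpha)/n}$, so that $|I_\gamma|=2\sigma(\ell+1)^{3/2}e\,\mu_\gamma$. Since $\mu_{\gamma l}=\mu_\gamma\mu_{i_\ell l}$, induction gives $|J_\gamma|\le w_\ell\mu_\gamma$, where
$$w_{L+1}=\frac{2\sigma(L+2)}{(1-\rho)^2},\qquad w_\ell=2\sigma(\ell+1)^{3/2}e+\rho w_{\ell+1}.$$
Now (5) follows from
$$\sum_{\ell\ge0}(\ell+1)^{3/2}\rho^\ell\le\sum_{\ell\ge0}\binom{\ell+2}{2}\rho^\ell=(1-\rho)^{-3}.$$

**Step 3: Running time.** At most $\sum_{\ell\le L}(p-1)^\ell\le p^L$ paths of length at most $L$ start at each $j$. Each statistic costs $O(L+1)$ operations per observation.

To compute $C_\gamma^r$, let $A=\{l:0\notin J_{\gamma l}\}$. The set $C_\gamma^r$ is empty if $|A|>r$ or some $J_{\gamma l}$ is empty. Otherwise it is an interval: the feasible vectors form a connected set, since their coordinates outside $A$ can be shrunk to zero. The largest value of $\sum_lu_l$ is the sum of the upper endpoints in $A$ and the $r-|A|$ largest upper endpoints outside $A$, or all of them if there are fewer. The smallest value is analogous. Linear-time selection finds both in $O(p)$ operations.

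At length $L$, this calculation needs only the sums of the $s-1$ and $s$ largest entries in each row of $(\mu_{il})$. These are computed once in $O(p^2)$ operations, so paths of length $L+1$ are never listed. ∎

### A.5 Proof of Proposition 3.1

For (a), take $V_i=\Sigma e_i$, $h_i=y$, and dilates of a fixed cutoff as the $\chi_r$. Then $N_{il}=\Sigma_{il}$ for $i\ne l$, $\rho\to0$, and $\mathcal D(yV_i)=yx_i$. Assumption 3 holds with $\sigma^2=1+2\theta^2\to1$, and $\beta_j=\theta$ under $P_j$. For large enough $L$, the right side of (5) is $(2+o(1))\sqrt{2(\log p)/n}$. Apply Corollary 3.1.

For (b), let $P_0$ be the law with $\theta=0$. The events $E_j=\{\hat{\mathcal S}=\{j\}\}$ are disjoint, so $P_0(E_j)\le1/p$ for some $j$. Under $P_j$, the log likelihood ratio $Z$ of the sample against $P_0$ has mean $-\frac n2\log(1-\theta^2)\sim c^2\log p$ and variance $n\theta^2=O(\log p)$. For $c^2<c'<1$, Chebyshev's inequality gives
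$$P_j(E_j)\le p^{c'}P_0(E_j)+P_j(Z>c'\log p)\to0.\qquad∎$$

### A.6 Proof of Theorem 3.2

**Step 1: Leakage is a contraction.** For $|T|\le3s$ and a row vector $w=(w_i)_{i\in T}$ of $C^1$ functions, put
$$|w|_x^2=\sum_{i\in T}\Big\{\Lambda^2w_i^2+\sum_t(V_tw_i)^2\Big\},\qquad\|w\|^2=\mathbb E|w|_X^2.$$
We have $V_t(wN_{TT})=(V_tw)N_{TT}+w(V_tN_{TT})$. By (6), (7) and the triangle inequality,
$$|wN_{TT}|_x\le2\delta|w|_x.\tag{9}$$
If $w'=w(\mathrm{Id}+N_{TT})^{-1}$, then $w'=w-w'N_{TT}$, so $|w'|_x\le\frac43|w|_x$.

For scalar $w$, (1) and (7) give $\|\mathcal D(hwV_i)\|_2\le\sqrt2\|w\|$. If $w\in\mathcal G_\ell$ and $|T|\le2s$, the coefficients of $wV_i^T$ with respect to $V_1,\dots,V_p$ are bounded and have finite norm. So $hwV_i^T$ is admissible.

Fix a blanket $M$ of size at most $s$. Define the linear functionals
$$m_i(w)=\mathbb E\,\mathcal D(hwV_i),\qquad b_i(w)=\mathbb E\,\mathcal D(hwV_i^M).$$
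By (2) and Lemma 2.1,
$$m_i(w)=b_i(w)+\sum_lb_l(wN_{il}),\qquad b_i=0\ \text{ for }i\notin M.\tag{10}$$
For a row vector $w$ indexed by $M$,
$$\Big|\sum_{i\in M}b_i(w_i)\Big|=\Big|\sum_{l\in M}m_l(w'_l)\Big|\le\tfrac43\sqrt{2s}\,\|w\|\le2\sqrt s\,\|w\|.\tag{11}$$

**Step 2: The estimator.** Estimate each $m_i$ on an orthonormal basis of $\mathcal G_L$ by the center of the interval in Lemma 3.2, with $v=\sqrt2$ and $\eta=\alpha/(pD)$. Extend linearly. With probability at least $1-\alpha$, every $\hat m_i-m_i$ has dual norm at most
$$e=2\sqrt{D\log(2pD/\alpha)/n}.$$

Start from $\hat b^{L+1}=0$. For $\ell=L,\dots,0$, define functionals on $\mathcal G_\ell$ by
$$c_i(w)=\hat m_i(w)-\sum_l\hat b_l^{\ell+1}(wN_{il}).$$
Obtain $\hat b^\ell$ by keeping the $s$ functionals of largest dual norm and setting the rest to zero. Return $\hat\beta_j=\hat b_j^0(1)$.

**Step 3: The error.** Let $E_\ell^2=\sum_i\|\hat b_i^\ell-b_i\|^2$, with dual norms taken on $\mathcal G_\ell$. By (11), $E_{L+1}\le2\sqrt s$.

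Let $T'$ be the union of $M$ and the indices kept at step $\ell$. Since $\hat b^\ell$ is a best $s$-sparse approximation to $c_{T'}$, we have $E_\ell\le2\|(c-b)_{T'}\|$. By (10),
$$(c_i-b_i)(w)=(\hat m_i-m_i)(w)+\sum_l(b_l-\hat b_l^{\ell+1})(wN_{il}).$$
Let $T$ be the union of $T'$ and the support of $\hat b^{\ell+1}$, so that $|T|\le3s$. Apply the last display to weights $w_i\in\mathcal G_\ell$, sum over $i\in T'$, and use (9). This gives
$$E_\ell\le2\sqrt{2s}\,e+4\delta E_{\ell+1}.$$
As $4\delta\le1/2$, we obtain $E_0\le4\sqrt{2s}\,e+2\sqrt s\,(4\delta)^{L+1}$. The theorem follows because $\beta_j(h)=b_j(1)$, $\|1\|=\|\Lambda\|_2$ and $8\sqrt2<12$. ∎

### A.7 Proof of Theorem 4.1

**Step 1: Incoherent curves.** Put $d=2\lceil40\mu^{-2}\log p\rceil$ and $k=(p-d)/2$. Then $d\le82\mu^{-2}\log p\le p/2$, and
$$1+d\mu\le B,\qquad6d\le B^2.\tag{12}$$
For signs $\omega_{ic}$ and $i\in[k]$, define unit vectors in $\mathbb R^d$ by
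$$a_i(w)=\sqrt{2/d}\,\big(\omega_{ic}\cos2\pi cw,\ \omega_{ic}\sin2\pi cw\big)_{c=1}^{d/2}.$$
Their entries are at most $\mu$ in absolute value. Also $\|a_i'\|\le\pi d$ and $\|a_i''\|\le(\pi d)^2$. For $i\ne l$,
$$\langle a_i(w),a_l(w')\rangle=\frac2d\sum_c\omega_{ic}\omega_{lc}\cos2\pi c(w-w').$$

Choose the signs independently at random. By Hoeffding's inequality, for fixed $w-w'$ this exceeds $\mu/2$ in absolute value with probability at most $2\exp(-d\mu^2/16)\le2p^{-5}$. Take a union bound over pairs and over $p^2$ equally spaced values of $w-w'$ modulo one. Interpolation adds at most $\pi d/(2p^2)\le\mu/2$. So with probability at least $1-1/p$,
$$|\langle a_i(w),a_l(w')\rangle|\le\mu\qquad\text{for all }i\ne l\text{ and all }w,w'.\tag{13}$$
Fix signs that pass the grid check, which takes polynomial time.

**Step 2: The covariates.** Let $U_1,\dots,U_d,W_1,\dots,W_k$ be independent, with density $g(u)=\cos^2(\pi u/2)$ on $(-1,1)$. Put $K=\pi d^{3/2}/\mu$ and
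$$X=(U,\ KW,\ Z),\qquad Z_i=\langle a_i(W_i),U\rangle.$$
Then $X$ lies on an analytic graph over an open box, of codimension $k$. In the coordinates $(u,w)$, assign to the three groups of covariates the fields
$$\partial_{u_c},\qquad K^{-1}\partial_{w_i},\qquad\langle a_i(w_i),\nabla_u\rangle.$$

Each nonzero entry of $N$ is an entry of some $a_i$, an inner product in (13), or $K^{-1}\langle a_i',u\rangle$. All are bounded by $\mu$. Applying one more field gives at most $\pi d/K$ or $(\pi d)^2\sqrt d/K^2$, and both are at most $\mu$. Taking $\mu_{il}=\mu$ for $i\ne l$ gives coherence $\rho$.

The fields are divergence-free in $(u,w)$ and have length at most one. The score of $g$ has mean zero and variance $\pi^2$. By independence, $\|\mathcal D(yV_i)\|_2\le\pi$. For $\chi_r$, take products of one-dimensional cutoffs that vary only within distance $1/r$ of $\pm1$. Their derivatives are $O(r)$ on a set of probability $O(r^{-3})$, so the boundary condition holds. This verifies Assumptions 2 and 3.

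Under $Q_\theta$, the set $\{1\}$ is a blanket, and $\beta_1=\theta\,\mathbb E[U_1\mathcal DV_1]=\theta$.

**Step 3: Null laws that imitate $Q_\theta$.** Since $g(w)+g(w-1)=1$ on $(0,1)$, each $W_i$ is uniform modulo one. The matrices
$$R_i=R_i(W_i)=\mathrm{Id}-d\,a_i(W_i)a_i(W_i)^\top$$
are therefore independent and have mean zero. Their entries lie in $[-2,2]$.

For $A=\{i_1<\dots<i_L\}\subseteq[k]$, define
$$f_A=U^\top R_{i_L}\cdots R_{i_1}e_1.$$
Expanding the product gives
$$f_A-U_1=\sum_{t=1}^L\ \sum_{\substack{l_1<\dots<l_t\\ \text{in }A}}(-d)^t\langle e_1,a_{l_1}\rangle\langle a_{l_1},a_{l_2}\rangle\cdots\langle a_{l_{t-1}},a_{l_t}\rangle Z_{l_t}.$$
The right side depends only on $(W_i,Z_i)_{i\in A}$. By (12) and (13), both $|f_A|$ and $|f_A-U_1|$ are at most $\sqrt d\,(1+d\mu)^L\le B^{L+1}$.

For $\theta\le B^{-(L+1)}$, we may therefore define a law $P_A$ with $Y\in\{\pm1\}$ by
$$\mathbb E[Y\mid X]=\theta(U_1-f_A).$$
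It has a blanket of size $2L\le s$ that omits the first covariate. So $P_A$ satisfies Assumption 1 and $\mathcal H_{01}$.

**Step 4: Proof of (a).** For distinct sets $A,A'$ of size $L$, choose $i\in A\setminus A'$. Integrating over $W_i$ shows that $\mathbb E[f_Af_{A'}]=0$. Also $\|\theta f_A\|_2\le1$.

For a query $\phi$, put $\phi^-(x)=\{\phi(x,1)-\phi(x,-1)\}/2$. Then
$$\mathbb E_{Q_\theta}\phi-\mathbb E_{P_A}\phi=\mathbb E[\theta f_A\phi^-].$$
By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $A$.

Run an algorithm that makes at most $t$ queries, answering with the exact expectations under $Q_\theta$. For a uniformly random $A$, these answers are all valid under $P_A$ except with probability at most $t\tau^{-2}/\binom kL$. Under $P_A$, use the same answers whenever they are valid. The rejection probabilities under $Q_\theta$ and $P_A$ must differ by at least $1/3$, so
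$$t\ge\frac{\tau^2}{3}\binom kL\ge\frac{\tau^2}{3}\Big(\frac p{4L}\Big)^L.$$

**Step 5: Proof of (b).** We transform each parity observation independently. Draw $U$ as in Step 2. Set $c_0=1$, and draw $c_1,\dots,c_L$ independently and uniformly from $[d]$. For each $i$ in block $t$, draw $W_i$ from the density
$$g(w)\big\{1+\tfrac12\zeta_iR_i(w)_{c_tc_{t-1}}\big\}.$$
This is a density by Step 3, and it can be sampled by rejection from $g$.

Given $c$, the pairs $(\zeta_i,W_i)$ are independent, each $W_i$ has density $g$, and
$$\mathbb E[\zeta_i\mid W_i,c]=\tfrac12R_i(W_i)_{c_tc_{t-1}}.$$
Thus $(U,W)$ has the law of Step 2 and is independent of $c$. Averaging over $c$ carries out the matrix product that defines $f_A$, so
$$\mathbb E[\zeta_0U_{c_L}\mid U,W]=\begin{cases}\frac12(2d)^{-L}f_A&\text{under the parity on }A,\\0&\text{under independent labels.}\end{cases}$$

Finally, draw $Y\in\{\pm1\}$ with mean
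$$\theta\{U_1-2(2d)^L\zeta_0U_{c_L}\}.$$
This is possible because the absolute value is at most $\theta(6d)^L\le\theta B^{2L}\le1$. The pair $(X,Y)$ has law exactly $P_A$ in the first case and exactly $Q_\theta$ in the second. ∎

### A.8 Proof of Corollary 4.1

**Lower bound.** The hypotheses give $\mu^{-1}=p^{o(1)}$ and $\log B=(1+o(1))\log(1/\rho)$. Theorem 4.1(a) applies with
$$L=\lfloor\log(1/\theta)/\log B\rfloor-1=(1-o(1))\kappa.$$
Since $L\le s=p^{o(1)}$ and $\tau^2=\rho^{6\kappa}=p^{-o(\kappa)}$, at least $p^{(1-o(1))\kappa}$ queries are needed.

**Upper bound.** For each path $\gamma$ from $j$ of length $\ell\le L$, let $v=(\ell+1)\sigma\mu_\gamma$. If $v=0$, then $m_\gamma=0$. Otherwise, query $\sqrt\tau\,\xi_\gamma/v$ clipped to $[-1,1]$. By (4), clipping changes the mean by at most $\tau$. The answer therefore gives an interval $I_\gamma$ of radius $2v\sqrt\tau$ that contains $m_\gamma$.

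Run the rest of Algorithm 1 with these intervals. The proof of Theorem 3.1 gives $\beta_j\in J_j$ and
$$|J_j|\le\frac{2\pi}{(1-\rho)^3}\big\{2\theta^{3/2}+(2\rho)^{L+1}\big\}.$$
For some $L=(1+o(1))\kappa$, this is less than $\theta$ for large $p$. Rejecting when $0\notin J_j$ then makes no error, and uses at most $p^L$ queries. ∎
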